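# Secondary Defense of AC Microgrids Under Latency and Noise: Unknown Attack Order and a Sharp exp(√t) Growth Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers the integrator model of secondary control in AC microgrids, with unbounded attacks on the control inputs. Recent adaptive defenses against polynomial and exponential attacks assume exact, instantaneous measurements. We construct a fully distributed strategy that uses only the local relative error, measured with bounded noise and a known latency. The digraph is fixed, each inverter is reachable from a leader, and the references have bounded rate. The frequency and voltage containment errors are uniformly ultimately bounded under sums of two kinds of attack: signals with a bounded derivative of unknown order, and signals holomorphic in a sector with growth $e^{O(\phi)}$, for any preselected $\phi=o(\sqrt t)$. For the second kind and constant references, a suitable tuning attains exactly the ultimate error that is optimal for relative feedback without any attack. The threshold is sharp. With positive latency and noise, no deterministic strategy has an attack-independent ultimate bound on this class unless $\phi=o(\sqrt t)$. If inverters also measure their own setpoints, bounded errors are achievable if and only if $\phi=O(\sqrt t)$.

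**Index Terms:** Containment, latency, measurement noise, microgrids, resilience, unbounded attacks.

## I. Introduction

Droop control lets the inverters of an islanded microgrid share the load, at the price of frequency and voltage offsets. Distributed secondary control corrects these offsets by exchanging data over a sparse network. False data injected into the secondary control inputs is integrated into the setpoints and can drive them away without limit. Resilient control seeks to cancel such injections without first locating them.

Ref. [1] treats unbounded attacks with a bounded first derivative. Wang, Rajabinezhad and Zuo [2], whose main theorem is our starting point, allow a bounded derivative of a known order $\gamma$. They generate an adaptive gain with $\gamma$ integrators and state that the containment errors are uniformly ultimately bounded (UUB). Ref. [3] states the same conclusion for attacks with an exponential envelope, and [4] extends that approach to nonlinear control-affine systems. The designs in [2]–[4] dominate the attack with a growing gain, and are analyzed with exact, instantaneous measurements.

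An alternative is to cancel the attack with an internal model [5]. Here that means adding integrators to each relative feedback loop. Ref. [6] shows that high-order consensus with fixed gains loses stability as many families of networks grow. Ref. [7] adapts the number of integrators online, but requires an undirected graph, a prescribed maximum order, and a bound on a graph eigenvalue.

We ask which attacks can be rejected when the order and the graph are unknown and the measurements are late and noisy. The contributions are as follows.

- One strategy, using only the relative error of [2], achieves UUB for every $\gamma$ and every leader-reachable digraph, under any known latency and any bounded noise. It also rejects holomorphic attacks of any preselected growth $e^{o(\sqrt t)}$. Its noise coefficient is arbitrarily close to optimal. Without latency and noise, another tuning gives convergence to zero for the attack classes of [2] and [3].

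- For positive latency and noise, we determine the growth limit for all deterministic strategies, including centralized ones. For holomorphic attacks it is $e^{O(\sqrt t)}$, attained with the help of local setpoint measurements. In particular, no redesign can preserve the exponential guarantees under both imperfections.

- We show that the adaptive law of [2] does not achieve UUB for any $\gamma\ge2$, even for one inverter with perfect measurements.

Several ingredients are known. Subtracting the known input to expose a disturbance is the principle of disturbance observers [8]. Geometric extrapolation nodes appear in [9], and quadratic nodes with the factorial estimate used below appear in [10]. Our rule for combining predictors is a variant of Lepski's method and of the intersection of confidence intervals [11], [12]. A square-root limit on the degree is familiar in stable approximation and extrapolation [13], [14]. To our knowledge, the resulting network guarantee and the growth limit for attack rejection are new.

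Section II fixes notation, Section III recalls the model, and Section IV states the defense problems. Section V gives the strategies and their analysis. Section VI proves sharpness and the counterexample, and Section VII concludes.

## II. Preliminaries on Graph Theory and Notations

The inverters $\mathscr F=\{1,\dots,N\}$ and the leaders $\mathscr L=\{N+1,N+2\}$ form a fixed digraph. Its weights are $a_{ij}\ge0$, with $a_{ii}=0$, and its pinning gains are $g_{il}\ge0$. Put $d_i=\sum_{j\in\mathscr F}a_{ij}+\sum_{l\in\mathscr L}g_{il}$ and $W=[a_{ij}/d_i]$.

We write $\|\cdot\|$ for the maximum norm, $\mathbf 1$ for the vector of ones, and $\operatorname{sat}_r$ for the projection onto $[-r,r]$. For $j\ge1$, a bound on $f^{(j)}$ means that $f^{(j-1)}$ is locally absolutely continuous and that the bound holds almost everywhere.

## III. Conventional Cooperative Secondary Control of AC Microgrids

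As in [2], the droop relations and their setpoints obey
$$
\omega_i=\omega_{n_i}-m_{P_i}P_i,\quad v_{odi}=V_{n_i}-n_{Q_i}Q_i,\quad \dot\omega_{n_i}=u_{f_i},\quad \dot V_{n_i}=u_{v_i}. \tag{1}
$$
Here $\omega_i$, $v_{odi}$, $P_i$ and $Q_i$ are the frequency, voltage, active power and reactive power of inverter $i$.

Let $(x_i,u_i,p_i)$ denote either $(\omega_{n_i},u_{f_i},m_{P_i}P_i)$ or $(V_{n_i},u_{v_i},n_{Q_i}Q_i)$, and let $x_l^{\rm ref}$ be the corresponding reference of leader $l$. The normalized relative error is
$$
z_i=\frac1{d_i}\Big[\sum_{j\in\mathscr F}a_{ij}(x_i-x_j)+\sum_{l\in\mathscr L}g_{il}\big(x_i-p_i-x_l^{\rm ref}\big)\Big]. \tag{2}
$$
The conventional protocol is $u_i=-c_id_iz_i$ with $c_i>0$.

**Assumption 1:** Every inverter is reachable from at least one leader.

**Lemma 1:** Under Assumption 1, $I-W$ is invertible, and $\xi=(I-W)^{-1}\mathbf 1$ satisfies $\xi\ge\mathbf 1$ and $W\xi=\xi-\mathbf 1$.

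**Proof:** The matrix $W$ describes a random walk absorbed at the leaders. From every node, absorption within $N$ steps has positive probability. Hence $\|W^N\|<1$ and $\xi=\sum_{j\ge0}W^j\mathbf 1$. ∎

Put $K=\|\xi\|$. The containment error $e$, written $e_f$ or $e_v$ in the two loops, is given by
$$
x^*=(I-W)^{-1}\operatorname{col}\Big(\frac1{d_i}\sum_{l\in\mathscr L}g_{il}(x_l^{\rm ref}+p_i)\Big),\qquad e=x-x^*. \tag{3}
$$
Thus $z=(I-W)e$.

## IV. Problem Formulation

Under attack, each loop becomes
$$
\dot x_i=u_i+\Delta_i. \tag{4}
$$
We write $U_i(t)=\int_0^tu_i$, a signal known to controller $i$.

Fix a nondecreasing function $\phi$ with $\phi(t)\ge\log(2+t)$. Let $\mathcal H_\phi$ consist of the real signals that, for large $t$, agree with a function holomorphic in a sector $\{|s|>R,\ |\arg s|<\alpha\}$ and bounded there by $Me^{a\phi(|s|)}$. The positive constants $R,\alpha,M,a$ are arbitrary and unknown.

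For example, take $\phi(t)=\log(2+t)+\sqrt t/\log(9+t)$. This single class contains every power of $t$, and also $e^{at^p}$ and $e^{at^p}\sin t^p$ for all $a>0$ and $0<p<1/2$.

**Assumption 2:** Each $\Delta_i$ is locally integrable, and for all large $t$,
$$
\Delta_i=\Delta_i^H+\sum_{j=0}^{\gamma}\Delta_{ij},\qquad \Delta_i^H\in\mathcal H_\phi,\qquad |\Delta_{ij}^{(j)}(t)|\le\kappa_j(t), \tag{5}
$$
where the $\kappa_j$ are nondecreasing. Moreover, $\|\dot x^*\|\le\nu$ for a constant $\nu$.

The attacks of [2] consist of the single term $\Delta_{i\gamma}$, with constant $\kappa_\gamma$. Those of [3] correspond to $\gamma=0$ and exponential $\kappa_0$. Both analyses treat $x^*$ as constant. We allow any bounded rate of change of the powers, but do not derive such a bound from the power flow equations.

**Assumption 3:** Inverter $i$ measures $\tilde z_i=z_i+\varpi_i$, where $|\varpi_i(t)|\le\varepsilon$.

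A strategy has *latency* $h$ if $U(t)$ is determined by the measurements taken up to time $t-h$.

**Definition 1:** The error is UUB with bound $B$ if, for every $R_0>0$, there is a time $T$ such that $\|e(0)\|\le R_0$ implies $\|e(t)\|\le B$ for all $t\ge T$ and all admissible noise. The initial time is fixed at zero, and $T$ may depend on the attack.

**Definition 2 (Frequency Defense Problem):** Compute $u_{f_i}$ from the history of $\tilde z_i$ so that $e_f$ is UUB, without knowing the graph, $\gamma$, $\kappa_j$, $\nu$ or $\varepsilon$.

**Definition 3 (Voltage Defense Problem):** Do the same for $u_{v_i}$ and $e_v$.

## V. Fully Distributed Attack-Resilient Defense Strategies Design

Each inverter predicts the accumulated attack and treats its neighbors' errors as additional noise. To close the network loop on an unknown graph, the noise gain of the prediction must be arbitrarily close to one. We achieve this by combining predictors whose orders increase while their gains decrease to one.

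Choose update times $0=t_0<t_1<\cdots\to\infty$ with nonincreasing steps $h_k=t_{k+1}-t_k$. Choose tolerances $\theta_k>0$ and integers $n_k\ge1$ with
$$
\frac{n_k}{\phi(3t_k)}\to\infty,\qquad \frac{n_k^2h_k}{t_k}\to0. \tag{6}
$$
If $\phi=o(\sqrt t)$, one may take $n_k=\lceil\phi(3t_k)^{1/2}(1+t_k)^{1/4}\rceil$. Define the set of lags
$$
S(q,n,\sigma)=\{0\}\cup\{4^{-l}\sigma:1\le l\le q\}\cup\{l^2\sigma:1\le l\le n\}. \tag{7}
$$
Put $\sigma_{kq}=24\cdot8^qh_k$. Let $\bar q_k$ be the largest $q\ge1$ with $\sigma_{kq}n_k^2\le t_k/2$, or zero if there is none. By (6), $\bar q_k\to\infty$.

Inverter $i$ records $y_i=\tilde z_i-U_i$. At update $k$, for $1\le q\le\bar q_k$, it forms the polynomial $\pi_q$ of degree at most $q+n_k$ that interpolates $y_i$ at the times $t_k-s$, $s\in S(q,n_k,\sigma_{kq})$. It then computes
$$
X_0=y_i(t_k),\qquad X_q=\pi_q+\operatorname{sat}_{r_q}(X_{q-1}-\pi_q),\qquad r_q=2^{q^2}\theta_k, \tag{8}
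$$
and takes $\hat F_{ik}=X_{\bar q_k}$, a function of time, as its forecast.

Let $\lambda_k$ be the piecewise linear hat function with support $[t_{k+1},t_{k+3}]$ and value one at $t_{k+2}$. The defense strategy is
$$
U_i(t)=-\sum_{k\ge0}\lambda_k(t)\hat F_{ik}(t),\qquad u_i=\dot U_i. \tag{9}
$$
These formulas define the closed loop recursively for all time, and $U_i$ is locally Lipschitz. If $h_k\equiv h$, the strategy has latency $h$ and samples only at multiples of $h$.

**Theorem 1:** Let Assumptions 1–3 hold, and apply (6)–(9) to the frequency loop. Put
$$
b_k=\nu h_k+\sum_{j=0}^\gamma\kappa_j(2t_k)h_k^{j+1},\qquad \Theta=\limsup_{k\to\infty}\Big(\theta_k+\frac{b_k^2}{\theta_k}\Big),
$$
and suppose $\Theta<\infty$. For every $\delta\in(0,1]$ there is $C=C(\delta,\gamma,K)$ such that $e_f$ is UUB with every bound larger than
$$
(1+\delta)K\varepsilon+C\Theta. \tag{10}
$$
In particular:

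(i) Let $\phi=o(\sqrt t)$, $h_k\equiv h$ and $\theta_k\equiv\theta$. The strategy solves the frequency defense problem with latency $h$, simultaneously for all $\gamma$ and all constant $\kappa_j$. With $\theta=h$, one has $\Theta=O(h)$ as $h\to0$.

(ii) Let $\phi=o(\sqrt t)$, $h_k\equiv h$ and $\theta_k\to0$. If $\nu=0$ and all $\Delta_i\in\mathcal H_\phi$, then $\limsup_{t\to\infty}\|e_f(t)\|\le K\varepsilon$.

(iii) Suppose there is no latency. Take $h_k=\theta_k=e^{-t_k^2}$, $\phi(t)=\log(2+t)$ and $n_k=\lceil t_k\rceil+1$. Then $\limsup_{t\to\infty}\|e_f(t)\|\le K\varepsilon$ for all measurable attacks of at most exponential growth.

**Proof:**

*Step 1: One predictor.* Let $q\ge1$, $n\ge0$, $\sigma>0$ and $\tau\ge0$. Let $\pi[f]$ interpolate $f$ at $T-s$, $s\in S=S(q,n,\sigma)$. With $\Lambda=\exp(8\cdot4^q\tau/\sigma)$, we claim that
$$
|\pi[f](T+\tau)|\le\Lambda\max_{s\in S}|f(T-s)|. \tag{11}
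$$
If $0\le j<q$ and $|f^{(j+1)}|\le\kappa$ on an interval containing the nodes and $T+\tau$, we also claim that
$$
|\pi[f](T+\tau)-f(T+\tau)|\le\kappa\big(\tau^{j+1}+7\Lambda\tau\sigma^j\big). \tag{12}
$$

By Lagrange's formula, $\pi[f](T+\tau)=\sum_s\ell_sf(T-s)$, where $\ell_s=\prod_{s'\ne s}(s'+\tau)/(s'-s)$. Thus $\ell_0=\prod_{s>0}(1+\tau/s)$, and for $s>0$,
$$
|\ell_s|=\frac{\tau}{s+\tau}\,\ell_0\,\Pi_s,\qquad \Pi_s=\prod_{s'\in S\setminus\{0,s\}}\frac{s'}{|s'-s|}.
$$

Let $s=4^{-l}\sigma$. The larger geometric lags contribute at most $\prod_{i\ge1}(1-4^{-i})^{-1}\le3/2$ to $\Pi_s$. The quadratic lags contribute at most $\prod_{i\ge1}(1-1/(4i^2))^{-1}=\pi/2$. Each of the $q-l$ smaller lags contributes at most $1/3$. Hence $\Pi_s\le3^{1-(q-l)}$.

Let $s=l^2\sigma$. The other quadratic lags contribute
$$
\prod_{1\le i\le n,\ i\ne l}\frac{i^2}{|i^2-l^2|}=\frac{2(n!)^2}{(n-l)!\,(n+l)!}\le2.
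$$
Each geometric lag contributes at most $1/(3l^2)$. Hence $\Pi_s\le l^{-2q}$.

Now $\Sigma:=\sum_{s>0}1/s\le2\cdot4^q/\sigma$. Therefore
$$
\sum_s|\ell_s|\le e^{\tau\Sigma}(1+3\tau\Sigma)\le e^{4\tau\Sigma}\le\Lambda,
$$
which proves (11). For $j<q$,
$$
\sum_s|\ell_s|s^{j+1}\le\Lambda\tau\sigma^j\Big(\frac92+\sum_{l\ge1}l^{2j-2q}\Big)\le7\Lambda\tau\sigma^j.
$$
Interpolation reproduces the Taylor polynomial of $f$ of degree $j$ at $T$. Applying the last estimate to the Taylor remainder proves (12).

*Step 2: Combining the predictors.* Fix a time, a real number $F$, and $1\le m\le\bar q_k$. In (8), $X_q$ is the projection of $X_{q-1}$ onto $[\pi_q-r_q,\pi_q+r_q]$. Thus
$$
\min\{X_{q-1},\pi_q+r_q\}\le X_q\le\max\{X_{q-1},\pi_q-r_q\}.
$$
It follows that $|X_q-F|\le\max\{|X_{q-1}-F|,\ |\pi_q-F|-r_q\}$. Since $|X_m-\pi_m|\le r_m$, induction gives
$$
|X_{\bar q_k}-F|\le\max\Big\{|\pi_m-F|+r_m,\ \max_{m<q\le\bar q_k}\big(|\pi_q-F|-r_q\big)\Big\}. \tag{13}
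$$

*Step 3: The forecast error.* Put $F_i=e_i-U_i$. By (3) and (4),
$$
\dot F_i=\Delta_i-\dot x_i^*,\qquad y_i=F_i-(We)_i+\varpi_i. \tag{14}
$$
Let $Y_{ik}=\sup_{[t_k/2,t_k]}|y_i-F_i|$. Choose $m\ge\gamma+1$ so that $L=\exp(2^{-m})$ satisfies $(L-1)K\le\delta/3$. This index is used only in the analysis.

Take $k$ so large that $\bar q_k\ge m$, $3h_k\le t_k$, and (5) holds on $[t_k/2,\infty)$. Let $t\in[t_k,t_k+3h_k]$, an interval containing the support of $\lambda_k$. For $m\le q\le\bar q_k$, all nodes lie in $[t_k/2,t_k]$, and the constant in (11) satisfies $\Lambda\le\exp(2^{-q})\le L<2$.

For the holomorphic part we use Bernstein's theorem [15, Thm. 8.2]. Suppose a function is holomorphic and bounded by $M_0$ inside the ellipse with foci $\pm1$ and semiaxis sum $\rho>1$. Then, on $[-1,1]$, it is within $2M_0\rho^{-n}/(\rho-1)$ of a polynomial of degree at most $n$.

Fix a filled ellipse $\mathcal E$ with foci $1/2$ and $2$, contained in $\{1/4<|s|<3,\ |\arg s|<\alpha\}$. For large $k$, the primitive $\int_{t_k}^s\Delta_i^H$ is holomorphic on $t_k\mathcal E$ and bounded there by $4t_kMe^{a\phi(3t_k)}$. Since $t_k\le e^{\phi(3t_k)}$, its distance on $[t_k/2,2t_k]$ from the polynomials of degree at most $n$ is at most
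$$
M'e^{(a+1)\phi(3t_k)}\rho^{-n}, \tag{15}
$$
with $M'$ and $\rho>1$ independent of $k$ and $n$. For $n=n_k$, this tends to zero by (6). By (11), the prediction error of this part is at most three times (15).

Apply (12) to $x_i^*$ and to the primitives of the $\Delta_{ij}$. Their total prediction error is at most $A8^{q\gamma}b_k$, where $A=45\cdot24^\gamma$. By the arithmetic–geometric mean inequality and $6q\gamma-q^2\le9\gamma^2$,
$$
A8^{q\gamma}b_k\le r_q+A^22^{9\gamma^2}b_k^2/\theta_k.
$$
Finally, apply (11) to $y_i-F_i$. Uniformly in $m\le q\le\bar q_k$, we obtain
$$
|\pi_q(t)-F_i(t)|\le LY_{ik}+r_q+A^22^{9\gamma^2}b_k^2/\theta_k+o(1).
$$
With $C_1=2^{m^2+1}+A^22^{9\gamma^2}$, inequality (13) now gives
$$
|\hat F_{ik}(t)-F_i(t)|\le LY_{ik}+C_1\big(\theta_k+b_k^2/\theta_k\big)+o(1).
$$
The term $o(1)$ does not depend on the initial state or the noise.

*Step 4: The network.* Put $E(t)=\max_i|e_i(t)|/\xi_i$ and $\bar E(t)=\max_{[t/4,t]}E$. By Lemma 1, $|(We)_i|\le(\xi_i-1)E$. Hence $Y_{ik}\le(\xi_i-1)\bar E(t)+\varepsilon$ for the times $t$ of Step 3.

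For $t\ge t_2$ the $\lambda_k$ sum to one, so $e_i=\sum_k\lambda_k(F_i-\hat F_{ik})$. Fix $D>C_1\Theta$. There is $T_0$, independent of the initial state and the noise, such that
$$
|e_i(t)|\le L(\xi_i-1)\bar E(t)+L\varepsilon+D,\qquad t\ge T_0. \tag{16}
$$
Let $\vartheta=1-\delta/3$ and $B=(L\varepsilon+D)/\vartheta$. The choice of $m$ gives $L(\xi_i-1)\le\xi_i-\vartheta$, and so
$$
|e_i(t)|/\xi_i-B\le(1-\vartheta/\xi_i)\big(\bar E(t)-B\big).
$$
Thus the continuous function $G=\max\{E-B,0\}$ satisfies
$$
G(t)\le\mu\max_{[t/4,t]}G\quad(t\ge T_0),\qquad \mu=1-\vartheta/K<1.
$$
A positive maximum of $G$ over an interval $[0,T]$ cannot be attained after $T_0$. Hence $G\le G_0:=\max_{[0,T_0]}G$. By induction, $G(t)\le\mu^{j+1}G_0$ for $t\ge4^jT_0$.

Only finitely many forecasts are used before $T_0$, and each is Lipschitz in its data. So $G_0$ is bounded uniformly over bounded initial states and admissible noise. Since $\|e\|\le KE$ and
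$$
KB\le(1+\delta)K\varepsilon+\tfrac32KD,
$$
the bound (10) follows with $C=\frac32KC_1$.

In case (i), $b_k$ does not depend on $k$ and is $O(h)$. In case (ii), $b_k=0$. In case (iii), take $\gamma=0$ and $\kappa_0(t)=Me^{at}$, so that $b_k^2/\theta_k=O(e^{4at_k-t_k^2})$. Thus $\Theta=0$ in the last two cases. The strategy does not depend on $\delta$, so we may let $\delta\to0$. ∎

**Theorem 2:** If the voltage loop satisfies the hypotheses of Theorem 1 and uses (6)–(9), then all conclusions of Theorem 1 hold for $e_v$.

**Proof:** The argument above uses the model only through (2)–(4), which describe both loops. ∎

Case (iii) shows that the result covers the attack classes of [2] and [3], with $e\to0$ when $\varepsilon=0$. Like those designs, it relies on arbitrarily fast feedback. Cases (i) and (ii) do not.

## VI. Sharpness and Comparative Results

This section gives three analytical case studies. In the lower bounds, the graph is any graph satisfying Assumption 1, and $x^*$ is constant. The strategies are deterministic. They may be nonlinear, time-varying and centralized, and they may know the graph.

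### A. Case Study I: The Growth Limit

Here a strategy may also use setpoint measurements $\tilde x_i$ with $|\tilde x_i-x_i|\le\varepsilon$.

**Theorem 3:** Let $h,\varepsilon>0$ and $\Gamma=\limsup_{t\to\infty}\phi(t)^2/t$.

(i) Let $\Gamma>0$. For every strategy with latency $h$, every initial state and every $B>0$, there are admissible noise and an attack in $\mathcal H_\phi$ on a single inverter such that $\limsup_{t\to\infty}\|e(t)\|\ge B$.

(ii) If $\Gamma=\infty$, they can be chosen so that $e$ is unbounded.

(iii) If $\Gamma<\infty$, one fully distributed strategy with latency $h$, using $\tilde z_i$ and $\tilde x_i$, makes $e$ UUB under Assumptions 1–3 with constant $\kappa_j$. Its bound depends on the attack.

**Proof:** *Parts (i) and (ii).* Let $\mathsf T_n$ be the Chebyshev polynomial of degree $n\ge1$. Its recurrence gives $|\mathsf T_n(w)|\le(1+2|w|)^n$ for complex $w$. Convexity on $[1,\infty)$ gives $\mathsf T_n(1+w)\ge1+n^2w$ for $w\ge0$.

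For $T\ge\max\{30,h\}$, define
$$
\psi(s)=\frac{2s}{s+T},\qquad f=\psi^n\,\mathsf T_n(\psi).
$$
We have $|\psi|\le2$ for $\operatorname{Re}s>-T/2$, and $|\psi|\le5|s|/(2T)\le1/2$ for $|s|\le T/5$. Also, $\psi([0,T])=[0,1]$ and $\psi(T+h)\ge1+h/(3T)$. Hence
$$
\begin{aligned}
&|f(s)|\le10^n\quad(\operatorname{Re}s>-T/2), &&|f(s)|\le5|s|/T\quad(|s|\le T/5),\\
&|f(t)|\le1\quad(0\le t\le T), &&f(T+h)\ge1+n^2h/(3T).
\end{aligned} \tag{17}
$$

Choose $T_1\ge\max\{30,h\}$ and $T_{j+1}\ge20T_j$ with $\phi(T_j/6)^2/(T_j/6)\to\Gamma$. Fix $a\ge1$. Let $f_j$ be the function above with $T=T_j$ and $n=m_j:=\lfloor a\phi(T_j/6)\rfloor\ge1$. For signs $\varsigma_j=\pm1$, put
$$
J=\frac\varepsilon2\sum_{j\ge1}\varsigma_jf_j,\qquad \Delta_1=J',\qquad \Delta_i=0\quad(i\ne1).
$$
By (17), the series converges locally uniformly on $\operatorname{Re}s>-15$, and $J(0)=0$.

Let $\operatorname{Re}s\ge0$, and consider the unit disc about $s$. If $T_j>6|s|$, then $|s|+1\le T_j/5$, so the corresponding $|f_j|$ sum to at most $20/19$ on the disc. There are at most $|s|$ other terms, each bounded by $10^{a\phi(|s|)}$. Cauchy's estimate gives
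$$
|J'(s)|\le\tfrac\varepsilon2(2+|s|)10^{a\phi(|s|)}\le\tfrac\varepsilon2e^{(1+a\log10)\phi(|s|)}.
$$
Thus $\Delta_1\in\mathcal H_\phi$ for every choice of signs.

Let every sensor report the value it would have if $x_1$ were replaced by $x_1+\varpi^\circ$, where
$$
\varpi^\circ(t)=-\frac\varepsilon2\sum_{j:\,T_j\ge t}\varsigma_jf_j(t).
$$
By (17), $|\varpi^\circ|\le\frac\varepsilon2(1+5/19)\le\varepsilon$. The entries of $I-W$ have modulus at most one, so the noise in both $\tilde x$ and $\tilde z$ is admissible.

The reported value of $x_1(t)$ is
$$
x_1(0)+U_1(t)+\frac\varepsilon2\sum_{j:\,T_j<t}\varsigma_jf_j(t).
$$
By induction over intervals of length $h$, the measurements on $[0,T_j]$ depend only on $\varsigma_1,\dots,\varsigma_{j-1}$. The same is then true of $U(T_j+h)$. Consequently,
$$
e_1(T_j+h)=A_j+\tfrac\varepsilon2\varsigma_jf_j(T_j+h)+R_j,
$$
where $A_j$ depends only on the earlier signs, and $|R_j|\le\frac\varepsilon2\sum_{l>j}10T_j/T_l\le\frac\varepsilon2$.

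Choose the signs recursively so that $\varsigma_jA_j\ge0$. Then
$$
|e_1(T_j+h)|\ge\frac{\varepsilon hm_j^2}{6T_j}\longrightarrow\frac{\varepsilon ha^2\Gamma}{36}.
$$
Since $a$ is arbitrary, (i) and (ii) follow.

*Part (iii).* Take $t_k=kh$, $y_i=\tilde x_i-U_i$ and $F_i=x_i-U_i$. Then $\dot F_i=\Delta_i$ and $|y_i-F_i|\le\varepsilon$. Run (8) with $\bar q_k=k$, with the lags $S(q,\lfloor\sqrt{kq/2}\rfloor,h/q)$, and with the radii $r_q=q\Lambda_q$, where $\Lambda_q=\exp(24q4^q)$. All nodes lie in $[t_k/2,t_k]$. Replace (9) by
$$
U_i=\sum_k\lambda_k\big(\tilde x_i(t_k)-\tilde z_i(t_k)-\hat F_{ik}\big).
$$

Since $\phi(3t_k)=O(\sqrt k)$, there is $m\ge\gamma+1$ such that (15), with $n=\lfloor\sqrt{kq/2}\rfloor$, is at most one for all $q\ge m$ and all large $k$. By (11) and (12),
$$
|\pi_q-F_i|\le A'\Lambda_q\quad\text{on }[t_k,t_k+3h],\qquad m\le q\le k,
$$
where $A'$ depends only on $\varepsilon$, $h$, $\gamma$ and the $\kappa_j$. Increase $m$ so that $m\ge A'$. Then (13) gives $|\hat F_{ik}-F_i|\le2r_m$ on this interval for large $k$.

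Since $x_i-z_i=x_i^*+(We)_i$, it follows that for large $t$,
$$
|e_i(t)|\le(\xi_i-1)\bar E(t)+2r_m+2\varepsilon+3\nu h.
$$
This implies an inequality of the form (16), and Step 4 completes the proof. ∎

### B. Case Study II: Optimality of the Ultimate Bound

**Proposition 1:** Consider any strategy with latency $h>0$.

(i) If it uses only $\tilde z$, some initial state and admissible noise give $\limsup\|e\|\ge K\varepsilon$ with no attack.

(ii) For every $\gamma\ge0$ and $\kappa>0$, some smooth attack with $|\Delta_1^{(\gamma)}|\le\kappa$ gives $\limsup\|e\|\ge c_\gamma\kappa h^{\gamma+1}$ with no noise. Here $c_\gamma>0$ depends only on $\gamma$.

**Proof:** (i) Take $e(0)=\pm\varepsilon\xi$ and $\varpi=\mp\varepsilon\mathbf 1$. In both cases $\tilde z=(I-W)U$, so the controls coincide. The two errors differ by $2\varepsilon\xi$ at all times, and one of them has the stated upper limit.

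(ii) Fix a smooth $\Upsilon$ supported in $(0,1)$ with $|\Upsilon^{(\gamma+1)}|\le1$ and $c_\gamma:=\Upsilon(1/2)>0$. Let
$$
\int_0^t\Delta_1=\kappa h^{\gamma+1}\sum_{j\ge1}\varsigma_j\Upsilon(t/h-j).
$$
The value $U((j+\frac12)h)$ depends only on the signs before $\varsigma_j$. Choosing the signs recursively, as above, gives $|e_1((j+\frac12)h)|\ge c_\gamma\kappa h^{\gamma+1}$ for all $j$. ∎

Thus the coefficient $K$ in (10) cannot be reduced. For the attacks of [2], with $\nu=0$, the tuning $\theta=\kappa h^{\gamma+1}$ gives $\Theta=2\kappa h^{\gamma+1}$, which has the optimal order in $\kappa$ and $h$.

Theorem 1(ii), Theorem 3(i) and Proposition 1(i) also give an exact minimax value. Let $h,\varepsilon>0$ and $\nu=0$. Take the infimum over strategies with latency $h$ that use only $\tilde z$, and the supremum over initial states, admissible noise and attacks in $\mathcal H_\phi$. Then
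$$
\inf\,\sup\,\limsup_{t\to\infty}\|e(t)\|=
\begin{cases}K\varepsilon,&\phi(t)=o(\sqrt t),\\ \infty,&\text{otherwise.}\end{cases} \tag{18}
$$

### C. Case Study III: The Adaptive-Gain Strategy

Take one inverter, $c_1d_1=1$, constant $x^*$ and perfect measurements. The strategy of [2] gives
$$
\dot e=-e-\frac{\chi e}{|e|+\eta}+\Delta,\qquad \chi^{(\gamma)}=\beta|e|, \tag{19}
$$
where $\eta$ is continuous, positive and exponentially decaying. Let $\chi(0)>0$ and $\chi^{(j)}(0)\ge0$ for $1\le j<\gamma$.

**Proposition 2:** For every $\gamma\ge2$, all $\beta,\kappa>0$ and every such initial state, there is a smooth attack with $|\Delta^{(\gamma)}|\le\kappa$ for which $e$ in (19) is unbounded.

**Proof:** Solutions are global, since $\chi>0$ and $\frac{d}{dt}|e|\le|\Delta|$.

Fix a smooth $\Psi_0\ge0$ that vanishes for $s\le0$ and equals $s^\gamma$ for $s\ge1$. Fix a smooth cutoff $\Omega$ that equals one for $s\le1$ and zero for $s\ge2$. By Leibniz's rule, there is $c>0$ such that, with $\Psi=c\Psi_0$, every pulse $\Psi(s)\Omega(s/R)$ with $R\ge1$ has $\gamma$-th derivative bounded by $\kappa$.

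Let $\Delta_0\not\equiv0$ be smooth and supported in $[0,T_0]$, and let $B>0$. We claim that, for all large $T$, the attack $\Delta=\Delta_0+\Psi(\cdot-T)$ makes $|e|$ exceed $B$ at some time $t\ge T$.

Suppose instead that $|e|\le B$ on $[T,\infty)$ along a sequence $T\to\infty$. All constants below are independent of $T$. Since $|e|$ is nonincreasing on $[T_0,T]$, it is uniformly bounded, and so $\chi=O(t^\gamma)$.

Let $t_c\in(T,\infty]$ be the first time after $T$ at which $\Delta=\chi$. On $[T_0,t_c)$ we have $0\le\Delta<\chi$. Using $e^2/(|e|+\eta)\ge|e|-\eta$, we get
$$
\tfrac12\tfrac{d}{dt}e^2\le-e^2+\chi\eta.
$$
Thus $e$ has a uniform exponentially decaying bound on this interval. Hence $\int_0^{t_c+1}|e|$ is uniformly bounded. Also $\int_0^{T_0}|e|>0$, because $\Delta_0\not\equiv0$. Integrating the equation for $\chi$ gives positive constants with
$$
C_2t^{\gamma-1}\le\chi(t)\le C_3t^{\gamma-1},\qquad \dot\chi(t)\le C_3t^{\gamma-2},\qquad T_0+1\le t<t_c+1.
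$$
Since $\Delta$ grows like $t^\gamma$, it follows that $t_c<\infty$.

For large $T$ we have $\chi(t_c)>\max_{[0,1]}\Psi$, so $t_c>T+1$. Therefore
$$
\dot\Delta(t_c)=\gamma c^{1/\gamma}\chi(t_c)^{1-1/\gamma}\ge C_4t_c^{\gamma-2+1/\gamma}.
$$
As $\dot\Delta$ increases after $t_c$, we obtain $\dot\Delta-\dot\chi\ge v_T$ on $[t_c,t_c+1]$, where $v_T\to\infty$. On this interval,
$$
\dot e\ge-B+\Delta-\chi\ge-B+v_T(t-t_c).
$$
Integration gives $2B\ge-B+v_T/2$, a contradiction. This proves the claim.

Choose $R$ so large that the cutoff $\Omega((t-T)/R)$ acts only after $|e|$ has exceeded $B$. The attack then has compact support again. Start from one pulse and repeat the construction for $B=1,2,\dots$, with disjoint supports tending to infinity. Later pulses do not alter earlier excursions, so their sum is the required attack. ∎

Theorem 1 of [2] therefore does not hold as stated for $\gamma\ge2$. Its proof needs $\chi$ to dominate $|\Delta|$ from some time on, which fails when an attack resumes after a long pause.

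## VII. Conclusion

This paper has given fully distributed frequency and voltage defenses that need neither the order of the attack nor the graph, and that tolerate known latency and bounded noise. For holomorphic attacks of growth $e^{O(\phi)}$, constant references, and positive latency and noise, the optimal worst-case ultimate error of relative feedback is $K\varepsilon$ if $\phi=o(\sqrt t)$ and infinite otherwise. With setpoint measurements, bounded errors are achievable exactly when $\phi=O(\sqrt t)$.

The guarantees are asymptotic and concern the integrator model (4) without input saturation. The strategies use growing memory, and their constants and transients can be very large. Useful transient bounds, and an analysis that includes the power flow dynamics, remain open.
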